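# A Constant Lagrangian Gap for Prize-Collecting Networks with Two Node-Disjoint Paths to the Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the directed cut relaxation of Chimani, Kandyba, and Mutzel for prize-collecting networks in which a customer requires two node-disjoint paths to the root. We ask whether the profit of a fractional solution is attained by a real network once all edges become cheaper by a constant factor, and prove that it is. Equivalently, every fractional solution can be rounded to a random network that serves each customer with at least its fractional value and uses each edge with at most a constant times its fractional value. Customers requiring a single path can be included, provided their paths may pass through unserved customers. As a consequence, the LP for rooted minimum-density 2-connected subgraphs has a constant integrality gap, where the previous bound was logarithmic. For three disjoint paths, we show that a factor of $\Omega(\log n)$ is necessary.

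## 1 Introduction

An operator who extends a network has to weigh the cost of new cables against the income from new customers, some of whom insist on a connection that survives a node failure. Chimani, Kandyba, and Mutzel [6] study this task as the *2-Root-connected Prize-Collecting Steiner Network* problem (2RPCSN).

The input is a simple graph $G=(V,E)$, a root $r$, customers $C=C_1\,\dot\cup\,C_2\subseteq V\setminus\{r\}$, edge costs $c\ge0$, and customer prizes $p\ge0$. A subgraph $N$ *serves* $v\in C_k$ if it contains $k$ internally node-disjoint $r$-$v$ paths. Writing $p(N)$ for the total prize of the served customers, we minimize $c(N)-p(N)$.

In [6], a network must also serve every customer it contains. For $C_1=\emptyset$, the networks constructed below obey this rule. For $C_1\ne\emptyset$ we drop it, and Section 4 shows that our result would otherwise be false.

The relaxation in [6] is compared there with other relaxations, and it performs well in experiments. Here we compare it with the integer optimum in the worst case. Since the objective is a difference, the optimum may be zero while the LP value is negative, so their ratio is not informative. We ask instead for a factor $\alpha$ such that every fractional solution, with edge values $z$ and customer values $y$, admits a network $N$ with

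$$c(N)-p(N)\;\le\;\alpha\,c\cdot z-p\cdot y. \tag{1}$$

The least $\alpha$ that works for all instances is the *Lagrangian gap*. Note that (1) allows no loss in the prize term.

In Section 2 we show that this gap is a constant. The constant is large and we have not tried to optimize it, nor do we study running times. In Section 3 we show that the result does not extend to three disjoint paths.

### 1.1 Basics and Related Work

For $C_2=\emptyset$, Goemans and Williamson [8] proved (1) with $\alpha=2$. For higher connectivity, threshold rounding gives constant factors when the objective is cost plus uncollected prize [3, 9]. Such bounds also multiply the uncollected prize and do not give (1). Könemann et al. [11] study the difference between the two kinds of guarantee for Steiner forests.

The closest earlier work is by Chekuri and Korula [5]. They bound the integrality gap of a cycle LP for rooted minimum-density 2-connected subgraphs by $O(\log\ell)$, where $\ell$ is the number of terminals. They also remark that the LP property established in [8] is not known for 2-connectivity. We prove this property and replace their logarithm by a constant.

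We use three published results.

- **Sums of cycles** (Seymour [12]). A vector $g\in\mathbb R^E_{\ge0}$ is a nonnegative combination of cycles if and only if $g_e\le g(D\setminus\{e\})$ for every cut $D$ and every $e\in D$.
- **Iterative rounding** (Fleischer, Jain, and Williamson [7]). Let $g\in[0,1]^E$ and a set of node pairs be given. Suppose that, for each pair $\{s,t\}$, all $s$-$t$ cuts have $g$-value at least 2 in $G$, and at least 1 in $G-w$ for all $w\ne s,t$. Then some subgraph of cost at most $2c\cdot g$ has a cycle through each pair.
- **Trees** ([8], see also [11]). Let $z\ge0$ and $0\le y\le1$, and let every $r$-$v$ cut have $z$-value at least $y_v$. Then some tree containing $r$ satisfies (1) with $\alpha=2$, where all its nodes count as served.

Cycles are always simple, and $\chi^Q$ is the edge incidence vector of $Q$. A *block* is a connected graph with at least one edge and no cut node. Auxiliary graphs may have parallel edges. The following facts are standard or follow by deleting one node.

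- **(B1)** Two blocks with two common nodes form a block. In a block with at least two edges, any edge and any node lie on a common cycle.
- **(B2)** If $w_1,\dots,w_k$ are distinct, $k\ge2$, and the block $Q_j$ contains $w_j$ and $w_{j+1}$ (indices modulo $k$), then $\bigcup_jQ_j$ is a block. The $Q_j$ may overlap arbitrarily.
- **(B3)** Deleting a chord of a cycle from a block leaves a block.

A *ring network* is a union of cycles through $r$, possibly just the node $r$. It contains two disjoint paths from $r$ to each of its other nodes. By (B1), it remains a ring network if we add a 2-connected graph that contains $r$ or shares an edge with it.

## 2 Investigating the Relaxation

### 2.1 Transformation into cycles

The relaxation of [6] has variables $x_{uv},x_{vu}\in[0,1]$ for each edge and $y_v\in[0,1]$ for each node. Put $z_{uv}=x_{uv}+x_{vu}$. Let $\mathrm{in}(S)$ and $\mathrm{out}(S)$ be the $x$-values of the arcs entering and leaving $S$; a subscript $w$ means that the node $w$ is deleted first. The polytope $\mathcal P_D$ is given by

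$$\begin{aligned}
z_{uv}&\le y_v &&\text{for all } uv\in E,\\
\mathrm{in}(S)&\ge y_v&&\text{for all } v\in S\cap C,\\
\mathrm{out}(S)&\ge y_v&&\text{for all } v\in S\cap C_2,\\
\mathrm{in}_w(S)+\mathrm{out}_w(S')&\ge y_v&&\text{for all } v\in S\cap S'\cap C_2,\ w\ne r,v,
\end{aligned}$$

where $S,S'\subseteq V\setminus\{r\}$.

**Theorem 1.** *Let $\alpha=2^{30}$ and $(x,y)\in\mathcal P_D$. For all $c,p\ge0$, some subgraph $N$ satisfies (1). Moreover, there is a random subgraph $N$ with*

$$\Pr[e\in N]\le\alpha z_e\quad(e\in E),\qquad \Pr[N\text{ serves }v]\ge y_v\quad(v\in C).$$

*If $C_1=\emptyset$, these subgraphs can be taken to be ring networks. Otherwise they may contain unserved customers.*

The proof occupies the rest of this section. For a set $T\subseteq V\setminus\{r\}$ of *terminals*, call $(z,y)\ge0$ a *ring solution* if, for each $v\in T$ with $y_v>0$, the vector $z$ dominates $y_v$ times a convex combination of cycles through $r$ and $v$. This notion is invariant under scaling and under subdividing edges. Terminals with $y_v=0$ will be discarded without mention.

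Our first step is the usual decomposition of multiroute flows [1].

**Observation 1.** *If $(x,y)\in\mathcal P_D$, then $(z,y)$ is a ring solution for $T=C_2$.*

*Proof.* Fix $v\in C_2$. Every $r$-$v$ cut has $z$-value at least $2y_v$ in $G$ and at least $y_v$ in $G-w$. Hence the edge capacities $z/y_v$, with capacity 1 on all nodes other than $r$ and $v$, admit an acyclic $r$-$v$ flow of value 2. No edge carries more than 1; for the edge $rv$ this follows from $z_{rv}\le y_v$. By integrality of flows, this flow is a convex combination of pairs of disjoint paths. □

### 2.2 A potential for a single terminal

The cost of a cheapest cycle through $v$ and a given edge will play the role of the distance from $v$; cf. Suurballe and Tarjan [13]. This quantity can jump between adjacent edges of cost zero. Nevertheless, its total variation along a cycle is small.

Fix a node $v$ and $\rho>0$. For distinct nodes $a,b$, let $F(a,b)$ be the minimum cost of an $a$-$b$ path containing $v$, or $\infty$ if there is none. For an edge $e=ab$ put

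$$\Delta(e)=F(a,b)+c(e),\qquad \varphi(e)=\min\{\Delta(e),\rho\}.$$

The *variation* $\mathrm{var}(W)$ of $\varphi$ on a path or cycle $W$ is the sum of $|\varphi(e)-\varphi(e')|$ over consecutive edges $e,e'$.

**Lemma 1.** *We have $\mathrm{var}(W)\le10c(W)$ for every cycle $W$, and $\mathrm{var}(W)\le10c(W)+2\rho$ for every path $W$.*

*Proof.* We may assume that $W$ lies in the component of $v$. Let $d$ be the distance from $v$, and put $U(a,b)=F(a,b)-d(a)-d(b)\ge0$. For $e=ab$ write $U(e)=U(a,b)$. Edges at $v$ have $U(e)=0$. We need two inequalities.

*(i) For distinct $a,b,w$, we have $U(a,b)\ge\min\{U(a,w),U(w,b)\}$.*

Let $P$ attain $F(a,b)$, and let $u$ be the last node of a shortest $v$-$w$ path that lies on $P$. By symmetry, let $u$ lie on $P$ between $v$ and $a$. Following $P$ from $b$ to $u$ and then continuing to $w$ gives

$$F(w,b)\le F(a,b)-\bigl(d(a)-d(u)\bigr)+\bigl(d(w)-d(u)\bigr).$$

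Thus $U(w,b)\le U(a,b)$.

*(ii) If $a,b,v$ are distinct, and $g,g'$ are edges at $a,b$, respectively, then*

$$U(a,b)\le\max\{U(g)+2c(g),\ U(g')+2c(g')\}.$$

Assume that the right side is finite. There are two $v$-$a$ paths without common inner nodes and with total cost $\Delta(g)$; if $g=va$, both may equal $g$. Also $\Delta(g)-2d(a)\le U(g)+2c(g)$. The same holds for $b$ and $g'$.

If $b$ lies on one of the two $v$-$a$ paths, we cut that path off at $b$. This saves at least $d(a)-d(b)$, so $U(a,b)\le\Delta(g)-2d(a)$. The case that $a$ lies on a $v$-$b$ path is symmetric.

Otherwise we send half a unit along each of the four paths. This delivers one unit to each of $a$ and $b$, and at most one unit enters any node. Integrality of minimum-cost flows gives $F(a,b)\le(\Delta(g)+\Delta(g'))/2$, which proves (ii).

Now let $0<\tau<\rho$. Consider a maximal subpath of $W$ whose edges have $U>\tau$ and which has a neighboring edge of $W$ on both sides. Its ends $a,b$ are distinct and differ from $v$. By (i), $U(a,b)>\tau$. By (ii), one of the neighboring edges satisfies

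$$U(g)\le\tau<U(g)+2c(g).$$

Each such subpath accounts for two crossings of the level $\tau$, and each edge neighbors at most two subpaths. If $W$ is a path, there are at most two further crossings. Integrating over $\tau$, the variation of $\min\{U,\rho\}$ is at most $8c(W)$, plus $2\rho$ for a path.

Finally, let $\sigma(ab)=d(a)+d(b)+c(ab)$. The numbers $\sigma(ab)-2d(a)$ and $\sigma(ab)-2d(b)$ are nonnegative and sum to $2c(ab)$. So the variation of $\sigma$ is at most $2c(W)$. Since $\varphi=\min\{\min\{U,\rho\}+\sigma,\rho\}$, the lemma follows. □

### 2.3 A bound on terminal weights

The central step shows that if a ring solution collects far more weight than it costs, then some 2-connected subgraph pays for itself. This subgraph may miss the root, but in that case it pays for itself even without its heaviest terminal.

For weights $\pi:T\to\mathbb R_{\ge0}$, let $\pi^-(Q)$ be the total weight of the terminals in $Q$, where one heaviest terminal is omitted if $r\notin Q$.

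**Theorem 2.** *Let $(z,y)$ be a ring solution. If $\pi^-(Q)\le c(Q)$ for all 2-connected subgraphs $Q$, then $\pi\cdot y\le540\,c\cdot z$.*

*Proof.* Discard terminals of weight zero. Subdivide each edge $e$ into three edges with costs $0,c(e),0$. Now all edges at original nodes have cost zero. No edge joins two nodes of $T\cup\{r\}$, so the hypothesis holds for all blocks in $G$. Number the terminals $v_1,\dots,v_m$ with $\pi_1\le\dots\le\pi_m$, and put $\rho_i=\pi_i/36$.

We grow a region around each terminal, in the spirit of [8]. Contracting these regions would destroy node-disjointness, so we add edges instead. Starting with $G_0=G$, step $i$ is as follows.

- Let $c_i(e)=0$ if $e$ has been covered by at least two indices smaller than $i$, and $c_i(e)=c(e)$ otherwise.
- Let $F_i(a,b)$ be the minimum $c$-cost of an $a$-$b$ path through $v_i$ in $G_{i-1}$. For an edge $e=ab$ of $G_{i-1}$, put $\Delta_i(e)=F_i(a,b)+c_i(e)$.
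- The index $i$ *covers* $e$ if $\Delta_i(e)<3\rho_i$.
- Obtain $G_i$ by adding a zero-cost edge from $v_i$ to every other node that is an end of an edge covered by $i$. These new edges are the *spokes* of $i$.

Let $\mathrm{var}_i$ denote the variation of $\min\{\Delta_i,\rho_i\}$.

**Claim 1.** *(a) If $K$ is a cycle of $c$-cost zero in $G_{i-1}$, then $F_i$ is constant on pairs of distinct nodes of $K$. (b) $F_i$ does not change if $c$ is replaced by $c_i$.*

For (a), let $P$ be a path through $v_i$ with both ends on $K$. By (B2), $P\cup K$ is a block. Add a new edge between any two nodes $a',b'$ of $K$. A cycle through this edge and $v_i$ shows $F_i(a',b')\le c(P)$.

For (b), let $P$ be an $a$-$b$ path through $v_i$, and close it with a new edge $ab$. Each $e\in P$ with $c_i(e)<c(e)$ is a chord of a 4-cycle of spokes. Add these 4-cycles and delete the chords. By (B1) and (B3) the result is a block, and its cost is $c_i(P)$. A cycle through the new edge and $v_i$ shows $F_i(a,b)\le c_i(P)$.

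In particular, Lemma 1 applies to $\mathrm{var}_i$ with the costs $c_i$.

**Claim 2.** *If $i$ covers $e$, then $v_i$ and both ends of $e$ lie in a block $Q\subseteq G$ with $c(Q)\le\pi_i/6$. No end of $e$ is $r$ or a terminal $v_k$ with $k>i$.*

The second statement follows from the first, since otherwise $\pi_i\le\pi^-(Q)\le\pi_i/6$. We call $Q$ a *certificate* of index $i$. Note that the two ends of any spoke of $i$ also lie in such a certificate.

We use induction on $i$. By the second statement, $G_{i-1}$ has no spokes at $v_i$. So an edge at $v_i$ is its own certificate.

For any other covered edge $e=ab$, take the cycle formed by $e$ and a path attaining $F_i(a,b)$. Replace each of its spokes by a certificate. If $c_i(e)<c(e)$, also replace $e$ by a certificate of a smaller index. By (B2) we obtain a block $Q\subseteq G$.

Let $S$ be the set of indices of these certificates. Each index is used at most three times, since a cycle has at most two spokes of one index. As $Q$ also contains $v_i$, we have $\pi(S)\le\pi^-(Q)\le c(Q)$. Hence

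$$c(Q)\le3\rho_i+\pi(S)/2\le3\rho_i+c(Q)/2,$$

and $c(Q)\le6\rho_i=\pi_i/6$.

For the next two claims, put $X_{i,t}=\{e:\Delta_i(e)\le t\}$, and let $\mathrm{odd}(Y)$ be the number of nodes of odd degree in an edge set $Y$. Every cycle $W$ of $G_{i-1}$ satisfies

$$\mathrm{var}_i(W)=\int_0^{\rho_i}\mathrm{odd}(W\cap X_{i,t})\,dt. \tag{2}$$

Thus $\mathrm{var}_i$ is subadditive under symmetric differences.

**Claim 3.** *Every cycle $Z$ of $G$ satisfies $\sum_i\mathrm{var}_i(Z)\le30c(Z)$.*

We construct families $\mathcal Z_i$ of cycles of $G_i$, starting with $\mathcal Z_0=\{Z\}$. The symmetric difference of each family is $Z$. Each edge of $Z$ lies in exactly one member, and all other edges of the members are spokes. By subadditivity,

$$\mathrm{var}_i(Z)\le\sum_{W\in\mathcal Z_{i-1}}\mathrm{var}_i(W).$$

Consider $W\in\mathcal Z_{i-1}$, and call an edge *near* if $\Delta_i(e)<\rho_i$. All edges at $v_i$ are near. If $W$ has no near edge, then $\mathrm{var}_i(W)=0$ and we keep $W$. Otherwise, a *petal* is a maximal subpath of $W$ without near edges. It is *long* if its $c_i$-cost is at least $\rho_i$.

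All edges of $W$ outside the long petals are covered by $i$. Indeed, let $P$ be a petal that is not long. Each end of $P$ is incident with a near edge, and so lies with $v_i$ in a block in $G_{i-1}$ of $c_i$-cost less than $\rho_i$. By (B2), these two blocks and $P$ form a block of $c_i$-cost less than $3\rho_i$. It contains a cycle through $v_i$ and any given edge of $P$.

Let $n$ be the number of long petals. If $n\ge1$, removing them leaves $n$ disjoint paths, called *runs*. We apply Lemma 1 to each run and pay at most $\rho_i$ at each of its ends. If $n=0$, we apply Lemma 1 to $W$. In both cases,

$$\mathrm{var}_i(W)\le10\,c_i(\text{edges of }W\text{ covered by }i)+4n\rho_i. \tag{3}$$

An edge of $Z$ contributes to the first term for at most two indices. So the first terms sum to at most $20c(Z)$. To pay for the second term, we update the family and create $n$ *tokens* of index $i$.

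- If $n=0$, keep $W$.
- If $n=1$, keep $W$ and put a token on one of its near edges.
- If $n\ge2$, choose one node in each run, choosing $v_i$ if it lies on that run. Cut $W$ at these nodes into $n$ paths. Close each path to a cycle through $v_i$ with one or two spokes of $i$, and put a token on one of these spokes. Replace $W$ by the $n$ cycles.

The last operation uses each of its spokes twice, so it preserves the symmetric difference. A token belongs to one member of the family, and follows its edge when that member is cut. Hence the tokens of a member have distinct indices.

Let $W\in\mathcal Z_m$ carry a token. Let $S$ be the set of indices that have a token or a spoke on $W$, and let $j$ be the last step in which $W$ or one of its ancestors had a long petal. Then $W$ has not changed since step $j$. Therefore $j=\max S$, and $W$ contains a long petal of step $j$, so that $\pi_j\le36c(W)$.

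Replace the spokes of $W$ by certificates. For each token, add a certificate of the same index containing both ends of its edge. By (B1) and (B2), this gives a block $Q\subseteq G$ that contains all $v_i$ with $i\in S$. Each index is used at most three times, so

$$\pi(S)-\pi_j\le\pi^-(Q)\le c(Q)\le c(W)+\pi(S)/2.$$

Hence $\pi(S)\le74c(W)$. Summing over $\mathcal Z_m$, the second terms in (3) add up to at most $4\cdot\frac{74}{36}\,c(Z)\le10c(Z)$. This proves Claim 3.

**Claim 4.** *There are weights $\mu_Z\ge0$ on the cycles of $G$ with $\sum_Z\mu_Z\chi^Z\le z$ and $\sum_Z\mu_Z\mathrm{var}_i(Z)\ge2\rho_iy_{v_i}$ for all $i$.*

For a node $w$, let $\delta(w)$ be its set of edges in $G$, and let

$$\mathcal L_w=\{\delta(w)\cap X_{i,t}:1\le i\le m,\ 0\le t<\rho_i\}.$$

This family is laminar. That is trivial if $w$ has degree two, so assume that all edges at $w$ have cost zero. Sets with the same index are nested. Let $j<i$. If $w=v_j$, the sets of index $j$ equal $\delta(w)$. Otherwise, any two edges in a set of index $j$ lie on a zero-cost cycle closed by spokes of $j$. By Claim 1(a), $\Delta_i$ agrees on them. So a set of index $j$ is contained in, or disjoint from, each set of index $i$.

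Form $\hat G$ by replacing every node $w$ with the tree that represents $\mathcal L_w$. For each nonempty $L\in\mathcal L_w$, this tree has an edge $e_{w,L}$ separating the ends of the edges in $L$ from those in $\delta(w)\setminus L$. A cycle of $\hat G$ contains $e_{w,L}$ if and only if it has an odd number of edges in $L$. Every cycle of $G$ lifts to a cycle of $\hat G$.

For each $i$, the ring solution provides a combination $f_i\le z$ of cycles through $r$ and $v_i$ with total weight $y_{v_i}$. Lift all $f_i$, and let $\hat z$ be their coordinatewise maximum. Each lift satisfies Seymour's inequalities, hence so does $\hat z$. Thus $\hat z$ is a nonnegative combination of cycles of $\hat G$.

Contracting the trees turns each of these cycles into an edge set of $G$ with even degrees, which we split into edge-disjoint cycles. This defines $\mu$, and $\sum_Z\mu_Z\chi^Z\le z$.

For each $w$ and $L$, the $\mu$-weight of the cycles meeting $L$ in an odd number of edges is at least $\hat z(e_{w,L})$. So it is at least the corresponding weight in $f_i$. By (2), the total $\mathrm{var}_i$ of $\mu$ is at least that of $f_i$. On each cycle of $f_i$, the function $\min\{\Delta_i,\rho_i\}$ is zero at $v_i$ and, by Claim 2, equals $\rho_i$ at $r$. Its variation is therefore at least $2\rho_i$. This proves Claim 4.

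Claims 3 and 4 give $\sum_i2\rho_iy_{v_i}\le30\,c\cdot z$, which is the theorem. □

### 2.4 Terminals of degree two

Call prizes $p$ on $T$ *unprofitable* if $p(N)\le c(N)$ for every ring network $N$. We first treat terminals of degree two. Two 2-connected graphs sharing such a terminal share its edges, so their union is 2-connected.

**Lemma 2.** *Let $(z,y)$ be a ring solution whose terminals have degree two. If $p$ is unprofitable, then $p\cdot y\le2^{16}c\cdot z$.*

*Proof.* Scale $(z,y)$ so that $y\le1/4$. Let the *level* $\theta_v$ be $y_v$ rounded down to a power of 4, and let $\theta_r=1$. Order $T\cup\{r\}$ by non-increasing level. For a 2-connected subgraph $Q$ meeting this set, its *anchor* $a(Q)$ is its first node in this order. All other terminals in $Q$ *use* $Q$.

Consider the LP that minimizes $\sum_Q\lambda_Qc(Q)$ over $\lambda\ge0$, subject to each terminal $v$ using total weight at least $\theta_v$. Every dual solution satisfies the hypothesis of Theorem 2. Hence there is a feasible $\lambda$ with

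$$\sum_Q\lambda_Qc(Q)\le540\,c\cdot z.$$

Call $v$ *good* if it uses weight at least $\theta_v/2$ on subgraphs whose anchor has a larger level. Otherwise $v$ is *bad*, and it uses at least that weight on subgraphs anchored at its own level.

*Forming groups.* Fix a level $\theta<1$. Let $T_\theta$ be its terminals, let $\mathcal Q$ be the subgraphs anchored in $T_\theta$, and put $\Lambda_\theta=\sum_{Q\in\mathcal Q}\lambda_Qc(Q)$. We use a variant of the strong components of [2]. Choose a partition $\mathcal S$ of $T_\theta$ that maximizes

$$\frac{\theta}{8}|\mathcal S|-\sum_{Q\in\mathcal Q}\lambda_Q\cdot(\text{number of parts met by }Q).$$

Whenever a part is split in two, the members of $\mathcal Q$ meeting both halves have weight at least $\theta/8$. Therefore the vector

$$g=\min\Bigl\{1,\ \frac8\theta\sum_{Q\in\mathcal Q}\lambda_Q\chi^Q\Bigr\}$$

dominates a convex combination of those members.

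So every cut of $G$ separating two terminals of a part has $g$-value at least 2. Every such cut of $G-w$ has $g$-value at least 1. Here, if $w$ belongs to the part, we assign it to the side of one of its neighbors, and note that each $Q$ containing $w$ contains this neighbor. Iterative rounding gives a subgraph $J$ of cost at most $16\Lambda_\theta/\theta$ in which any two terminals of a part lie on a common cycle.

Next, take any $k\ge2$ parts, and let $k_Q$ be the number of them met by $Q$. Merging them does not improve the partition, so

$$\sum_{Q\in\mathcal Q:\,k_Q\ge2}\lambda_Qk_Q\;\le\;2\sum_{Q\in\mathcal Q:\,k_Q\ge2}\lambda_Q(k_Q-1)\;\le\;\frac{\theta(k-1)}4.$$

Hence one of these parts shares weight at most $\theta/4$ with the others. We remove such parts one at a time. A removed part *owns* the members of $\mathcal Q$ that meet it and no remaining part. No subgraph has two owners.

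If the first terminal $v$ of a part is bad, the part owns weight at least $\theta/4$ among the subgraphs used by $v$. We add the cheapest of these to $J$. Altogether this costs at most $4\Lambda_\theta/\theta$.

Now call two terminals of $T_\theta$ equivalent if they are equal or lie on a common cycle of $J$. This is an equivalence relation because terminals have degree two. Its classes are the *groups*, and the first terminal of a group is its *leader*. A leader is also first in its part. It is good, since otherwise we would have joined it to an earlier terminal. The groups with more than one terminal lie in edge-disjoint 2-connected subgraphs of total cost at most $20\Lambda_\theta/\theta$.

*Attaching groups to the root.* We give each leader $v$ a list of subgraphs that it uses and whose anchors have a larger level. After splitting weighted subgraphs into copies, we may assume that the list has total weight exactly $\theta_v/2$. We sort it by non-decreasing anchor level.

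Mark each listed subgraph independently with probability $s_Q=4\lambda_Q/\theta_{a(Q)}$. These probabilities sum to at most $1/2$ on each list. So $Q$ is the first marked member of a list containing it with probability at least $s_Q/2$.

Going through the levels in decreasing order, we make each terminal $v$ *active* with probability exactly $\theta_v$. The root is always active. A leader is *reached* if its list has a marked member and the first one has an active anchor.

The activity of an anchor $a$ depends only on independent auxiliary coins and on the marks of subgraphs with anchor level greater than $\theta_a$. Whether a subgraph anchored at $a$ is the first marked one depends only on marks with anchor level at most $\theta_a$. These events are independent, and so

$$\Pr[v\text{ is reached}]\ge\sum_{Q\text{ in the list of }v}\frac{s_Q}{2}\,\theta_{a(Q)}=\theta_v.$$

With a new coin, we reduce this event to one of probability exactly $\theta_v$. When it occurs, we activate the whole group of $v$.

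Let $N$ consist of $r$, the marked subgraphs with active anchors, and the 2-connected subgraphs of the active groups. By induction over the levels, $N$ is a ring network containing all active terminals. Hence

$$\frac{p\cdot y}{4}\le\mathbb E\,p(N)\le\mathbb E\,c(N)\le4\sum_Q\lambda_Qc(Q)+20\sum_\theta\Lambda_\theta\le24\cdot540\,c\cdot z.$$

The lemma follows, as $96\cdot540<2^{16}$. □

### 2.5 Arbitrary terminals

A cycle attached at a terminal of high degree may meet the rest of the network in that node only. We therefore move prizes to new nodes of degree two. Dummy terminals that represent 2-connected subgraphs also appear in [5].

**Lemma 3.** *If $(z,y)$ is a ring solution and $p$ is unprofitable, then $p\cdot y\le2^{28}c\cdot z$.*

*Proof.* Let $M=2^{18}$ and start with $T'=T$. Suppose that some 2-connected $Q$ has $p^-(Q)>Mc(Q)$, where only the terminals in $T'$ are counted. Since $p$ is unprofitable, $r\notin Q$. So $Q$ has at least two terminals of $T'$. Let $t$ and $s$ be those with the largest and second largest $y$-value.

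Put $A=(T'\cap V(Q))\setminus\{t\}$, so that $p(A)>Mc(Q)$. Remove $A$ from $T'$, and subdivide an edge of $Q$ by a new node $u$ with

$$Q_u=Q,\qquad y'_u=y_s,\qquad p'_u=p(A)/2.$$

We repeat this as long as possible. At the end, Theorem 2 with $\pi=p/M$ gives $\sum_{v\in T'}p_vy_v\le540M\,c\cdot z$.

Let $z'=2z+\sum_uy'_u\chi^{Q_u}$. Then $(z',y')$ is a ring solution for the new nodes. To see this for $u$, draw cycles through $r,s$ and through $r,t$ from the given convex combinations. By (B2), they form a block together with $Q_u$, and this block contains a cycle through $r$ and $u$. Since $y_s\le y_t$, the expected incidence vector of this cycle, multiplied by $y_s$, is at most $z'$.

The prizes $p'$ are unprofitable. Indeed, given a ring network $N$, add $Q_u$ for all new nodes $u\in N$. The resulting ring network costs at most $c(N)+p'(N)$. Its original prize is at least $2p'(N)$, since the sets $A$ are disjoint. Hence $p'(N)\le c(N)$.

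Lemma 2 now gives

$$p'\cdot y'\le2^{16}\Bigl(2c\cdot z+\frac2M\,p'\cdot y'\Bigr),$$

that is, $p'\cdot y'\le M\,c\cdot z$. The removed terminals contribute at most $2p'\cdot y'$ to $p\cdot y$. So $p\cdot y\le542M\,c\cdot z\le2^{28}c\cdot z$. □

The density LP of [5] minimizes $c\cdot z$ over ring solutions with $\sum_vy_v=1$. Giving every terminal a prize equal to the minimum cost per terminal of a ring network, we obtain the following from Lemma 3.

**Corollary 1.** *The rooted density LP of [5] has integrality gap at most $2^{28}$.*

*Proof of Theorem 1.* By Observation 1, $(z,y)$ is a ring solution for $C_2$. Let $H=\{v\in C_2:y_v\ge1/2\}$ and $L=C_2\setminus H$. We combine three networks.

For each $v\in H$, the vector $\min\{1,2z\}$ dominates a convex combination of cycles through $r$ and $v$. Iterative rounding gives a ring network $N_1$ containing $H$ with $c(N_1)\le4c\cdot z$.

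Let $N_2$ be a ring network minimizing $c(N_2)-p(L\cap V(N_2))/2$. Comparing it with the network $\{r\}$, and using $y_v<1/2$ on $L$, gives

$$c(N_2)\le\sum_{v\in L\cap V(N_2)}p_v(1-y_v).$$

The prizes $p/2$ on $L\setminus V(N_2)$ are unprofitable, since otherwise we could improve $N_2$ by adding a ring network. By Lemma 3,

$$\sum_{v\in L\setminus V(N_2)}p_vy_v\le2^{29}c\cdot z.$$

Finally, let $N_3$ be the tree given by [8] for the prizes on $C_1$, with $N_3=\{r\}$ if $C_1=\emptyset$. Adding the bounds, $N=N_1\cup N_2\cup N_3$ satisfies

$$c(N)-p(N)\le(2^{29}+6)\,c\cdot z-p\cdot y.$$

This proves (1).

The random subgraph follows by the standard duality argument [4]. Consider the vectors $(\chi^N,-\chi^{\text{served}(N)})$, taken over ring networks if $C_1=\emptyset$ and over all subgraphs otherwise. If $(\alpha z,-y|_C)$ dominated no convex combination of them, a separating hyperplane would give $c,p\ge0$ for which (1) fails. □

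## 3 Three Disjoint Paths

Suppose now that a customer is served only if it has three internally node-disjoint paths to the root. The analogue of a ring solution requires $z$ to dominate $y_v$ times a convex combination of such path triples, for each customer $v$. Our construction follows the recursive pattern of the diamond graphs [10].

**Theorem 3.** *For every $h\ge1$ there is a three-path instance with $O(6^h)$ nodes in which $p(N)\le c(N)$ for all subgraphs $N$, while a fractional solution with entries in $[0,1]$ has $c\cdot z=1$ and $p\cdot y=h/6$. Hence (1) requires $\alpha=\Omega(\log n)$ on graphs with $n$ nodes.*

*Proof.* We first work with edge-disjoint paths. Start with one *link* of depth 0 from $r$ to a second node. For $j=1,\dots,h$, replace each link $ss'$ of depth $j-1$ by three branches $sa_is'$, $i=1,2,3$, each made of two links of depth $j$. Join $a_1,a_2,a_3$ by zero-cost edges to a new customer $v$ with $p_v=2^{-j}$ and $y_v=3^{-j}$.

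The links of depth $h$ are edges with cost $2^{-h}$ and $z$-value $3^{-h}$. Zero-cost edges have $z$-value 1. Then $c\cdot z=1$ and $p\cdot y=\sum_j6^{j-1}6^{-j}=h/6$.

To check feasibility, cross a link of depth $i$ by choosing a random branch and recursing. This uses each of its positive-cost edges with probability $3^{i-h}$. For $i<h$, taking one such path in each branch gives three edge-disjoint paths, and the probability becomes $3^{i+1-h}$.

Let $v$ be created in step $j$, and let $s$ be the end of its link that is closer to $r$. We route from $v$ to $s$ across the three links $a_is$. From $s$ to $r$ there is a chain of further links of depth at most $j-1$, each of which we cross with three paths. Every positive-cost edge is used with probability at most $3^{j-h}=z_e/y_v$, as required.

Now fix $N$, and call a link *spanned* if $N$ connects its ends inside the subgraph that replaced it. A spanned link of depth less than $h$ has at least two spanned sublinks. A link whose customer is served has at least three, one at each $a_i$. Let $\ell_j$ be $2^{-j}$ times the number of spanned links of depth $j$. Then

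$$\ell_j\ge\ell_{j-1}+(\text{prize of the served customers created in step }j).$$

Therefore $c(N)=\ell_h\ge p(N)$.

For node-disjoint paths, replace each node other than the root and the customers by a zero-cost clique with one node per incident edge, again with $z$-value 1. Our random paths become internally node-disjoint. Conversely, node-disjoint paths in the new graph yield edge-disjoint paths in the old one. □

## 4 Additional Remarks

The factor in Theorem 1 cannot be smaller than 2, even for $C_1=\emptyset$, by the familiar wheel example. Put $r$ and $m$ customers on the rim. Give the rim edges cost 1 and $z$-value $1/2$, and the edges at the hub cost 0 and $z$-value 1. Setting $y=1$ and $x_{uv}=x_{vu}=z_{uv}/2$ gives a point of $\mathcal P_D$ with cost $(m+1)/2$. Serving all customers requires $m$ rim edges. The exact Lagrangian gap remains open.

If both customer types occur and every customer in the network must be served, no constant factor is possible. Take an edge $rw$, then $m$ disjoint paths of length two from $w$ to a customer $v\in C_2$, and $m$ such paths from $v$ to a customer $t\in C_1$. All these edges are free. Add an edge $vr$ of cost 1.

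Send one unit from $r$ to $t$, spread evenly over the free paths. Put $x_{vr}=y_v=1/m$, and let all other $y$-values be 1. This point of $\mathcal P_D$ costs $1/m$. But every network serving $t$ contains $v$, and serving $v$ costs 1. Hence, for mixed instances, Theorem 1 has to allow paths through unserved customers.
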